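\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\av}[1]{\langle #1\rangle}

\title{On Merton's strategy under serial correlation:\\
a spectral criterion, and Sturmian optimal\\ portfolios at low risk aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize expected power utility, with exponent $\alpha\in(0,1)$, in a discrete time market whose time step tends to zero. The coefficients are constant, the noise is a Gaussian moving average with summable weights, and the fraction of wealth held in the stock is bounded. We find exactly how long observations must be delayed for nonrandom strategies to be asymptotically optimal. For such delays, a corrected Merton fraction lying strictly inside the constraints is asymptotically optimal if and only if the normalized spectral density of the noise is at most $1/\alpha$. Suppose further that the autocorrelations are negative with strictly convex absolute values, and that the risk aversion is below an explicit bound depending on the drift. Then asymptotically optimal portfolios switch between the two extreme positions along a periodic or Sturmian sequence, and their average exposure follows a complete devil's staircase as the drift varies. For geometric autocorrelations and an interval constraint, the bound is asymptotically sharp as $\alpha\to1$.
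\end{abstract}

\section{Introduction}

This paper concerns the maximization of $\E U(x_N)$, where $x_N$ is the wealth after $N$ short trading periods and $U(x)=x^\alpha$ for $x\ge0$, with $\alpha\in(0,1)$. In continuous time with constant coefficients, the solution is to keep a constant fraction of wealth in the stock \cite{Merton}. Rodkina and Dokuchaev \cite{RD} proved that this strategy is asymptotically optimal for the Euler scheme of the wealth equation. Their noise is independent and Gaussian, and their competing strategies are bounded nonrandom sequences of fractions.

A feature of that class is that the fraction may change arbitrarily from one period to the next. With independent noise this freedom is useless, since the main term of the expected utility factorizes over the periods. We ask what the best sequence of fractions is when the noise is serially correlated. We show that this is also the problem faced by an investor who does observe prices, but with a delay.

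Serial correlation has long been known to affect myopic strategies; see Hakansson \cite{Hak}, Balvers and Mitchell \cite{BM}, and Dokuchaev \cite{Dok}. Dolinsky and Zuk \cite{DZ} solved the unconstrained exponential utility problem for an arbitrary nondegenerate Gaussian market with delay. That problem is concave, and its solution is affine in the observations. Dolinsky \cite{Dol} studied high-frequency limits under fractional noise, including power utility and a binary strategy based on prediction. The effect studied here remains when prediction is impossible. Expected power utility is not concave in the sequence of fractions, and a fixed oscillating schedule can beat every constant one.

Our limit problem is a one-dimensional lattice gas with continuous occupation numbers. For occupation numbers in $\{0,1\}$ and convex repulsion, the ground states were found by Hubbard \cite{Hub} and by Pokrovsky and Uimin \cite{PU}. They are the most evenly spaced sequences, called Sturmian when their density is irrational. The devil's staircase for the density is due to Bak and Bruinsma \cite{BB} and Aubry \cite{Aub}; see \cite{JM,EKM} for later work on binary models. The same sequences are optimal open-loop controls for queues \cite{Haj,AGH}. These results do not settle our problem, because an investor can take intermediate positions, and risk aversion rewards them.

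We work with constant coefficients, bounded fractions, and Gaussian moving average noise with summable weights. First, we give a necessary and sufficient condition on the delay for observations to be asymptotically worthless. Second, under that condition, we give a necessary and sufficient condition for an interior constant fraction to be asymptotically optimal. Third, for negative autocorrelations with strictly convex absolute values and explicitly small risk aversion, we prove that intermediate positions disappear, and we identify the asymptotically optimal strategies. The new step here is an inequality for the continuous model, Lemma \ref{lem:key}. For geometric autocorrelations and an interval constraint, it locates both ends of the staircase to first order as $\alpha\to1$.

\section{Problem setting}

Fix $T>0$, $x_0>0$, $a\in\mathbf R$ and $b>0$, and let $h=T/N$. The wealth satisfies
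\begin{equation}\label{wealth}
x_{n+1}=x_n\bigl(1+hau_n+\sqrt h\,bu_n\xi_{n+1}\bigr),\qquad n=0,\dots,N-1,
\end{equation}
where $u_n$ is the fraction of wealth in the stock. Let $(\varepsilon_i)_{i\in\mathbf Z}$ be independent standard normal variables, and let $\F_n=\sigma\{\varepsilon_i:i\le n\}$. The following is assumed throughout.

\begin{assumption}\label{as:noise}
We have $\xi_n=\sum_{j\ge0}\beta_j\varepsilon_{n-j}$, where the real numbers $\beta_j$ do not depend on $N$, $\sum\beta_j^2=1$, and $B:=\sum|\beta_j|<\infty$.
\end{assumption}

Put
\[
r_k=\E\xi_0\xi_k,\qquad f(\omega)=\sum_{k\in\mathbf Z}r_ke^{ik\omega},\qquad
\delta_d=\Bigl(\sum_{j>d}\beta_j^2\Bigr)^{1/2},\qquad \delta_\infty=0 .
\]
The spectral density $f$ is continuous and even, and $0\le f\le B^2$. The number $\delta_d$ is the standard deviation of the forecast $\E[\xi_{n+1}|\F_{n-d}]$.

Let $D\subset\mathbf R$ be compact, with $u_-=\min D<u_+=\max D$, and let $\Delta=u_+-u_-$. Examples are $D=[0,1]$ and the set $\{\underline u\le|u|\le\hat u\}$ of \cite{RD}.

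\begin{definition}
For a delay $d\in\{0,1,\dots\}$, the class $\mathcal U(N,d)$ consists of the $D^N$-valued vectors $u=(u_n)_{n=0}^{N-1}$ such that $u_n$ is $\F_{n-d}$-measurable. The class $\mathcal U(N,\infty)$ consists of the nonrandom vectors in $D^N$.
\end{definition}

As in \cite{RD}, we fix $\alpha\in(0,1)$ and $L>0$, and set $U(x)=x^\alpha$ for $x\ge0$ and $U(x)=Lx$ for $x<0$. The value of the problem is
\[
V(N,d)=\sup_{u\in\mathcal U(N,d)}\E U(x_N).
\]
Given delays $d_N\le\infty$, we call strategies $u^N\in\mathcal U(N,d_N)$ \emph{asymptotically optimal} if $V(N,d_N)-\E U(x_N)\to0$ as $N\to\infty$.

\section{Optimal portfolios and the main results}

Let $\Gamma=(r_{n-m})_{n,m=0}^{N-1}$, and define
\[
G_N(u)=\frac1N\Bigl[a\sum_nu_n-\frac{b^2}2\,u^\top(I-\alpha\Gamma)u\Bigr],\qquad g_N=\max_{D^N}G_N .
\]
The limit $g=\lim g_N$ exists, as is shown in Section \ref{sec:delay}.

\begin{theorem}\label{th:delay}
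\begin{enumerate}
\item[(i)] We have $V(N,d_N)\to x_0^\alpha e^{\alpha Tg}$ if and only if
\begin{equation}\label{delay}
N\delta_{d_N}^2\to0 .
\end{equation}
\item[(ii)] Under \eqref{delay}, strategies $u^N$ are asymptotically optimal if and only if $G_N(u^N)\to g$ in probability.
\item[(iii)] As $N\to\infty$, uniformly in $d$,
\[
\log V(N,d)=\alpha b\Delta\,\delta_d\sqrt{TN/(2\pi)}+O(1).
\]
\end{enumerate}
\end{theorem}

Condition \eqref{delay} holds for $d_N=\infty$. It is therefore the exact condition under which observations add nothing to the limit value.

\begin{theorem}\label{th:merton}
Let \eqref{delay} hold, and let $\bar u$ be an interior point of $D$. The strategy $u_n\equiv\bar u$ is asymptotically optimal if and only if
\[
a=b^2\bigl(1-\alpha f(0)\bigr)\bar u\qquad\text{and}\qquad\alpha\max_\omega f(\omega)\le1 .
\]
\end{theorem}

For independent noise $f\equiv1$, and we obtain Merton's fraction $a/((1-\alpha)b^2)$, in agreement with \cite{RD}. The first condition corrects this fraction for the long-run variance $f(0)$. The second cannot be read from the one-period law or from the long-run variance. For example, take $r_1=-3/8$, $r_2=1/2$, $r_3=-1/8$, and $r_k=0$ for $k>3$. Then $f$ is a mixture of two Fej\'er kernels, so it is the density of a finite moving average, and $f(0)=1$, $f(\pi)=3$. An interior Merton fraction is then suboptimal for every $\alpha>1/3$.

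We now describe what replaces Merton's strategy for mean-reverting prices.

\begin{assumption}\label{as:convex}
The numbers $J_k=-r_k$, $k\ge1$, satisfy
\[
c_m:=J_{m-1}-2J_m+J_{m+1}>0\qquad\text{for all }m\ge2 .
\]
\end{assumption}

Summing twice gives the usual representation of a convex sequence,
\begin{equation}\label{polya}
J_k=\sum_{m\ge2}c_m(m-k)_+>0,\qquad
\hat\mu:=2\sum_{m\ge2}m(m-1)c_m=2\bigl(1-f(0)\bigr).
\end{equation}
We measure the risk aversion and the drift by
\[
\kappa=\frac{1-\alpha}{\alpha},\qquad
\mu=\frac{2\bigl[a-b^2(1-\alpha f(0))u_-\bigr]}{\alpha b^2\Delta}-\kappa .
\]
Thus $\mu$ is an increasing affine function of $a$. For $\rho\in(0,1)$, put
\[
k^+_m(\rho)=\lfloor m\rho\rfloor,\qquad k^-_m(\rho)=\lceil m\rho\rceil-1,\qquad
\mu_\pm(\rho)=2\sum_{m\ge2}mc_mk_m^\pm(\rho).
\]
Consider the measure that, for every $m\ge2$, places mass $2mc_m$ at each of the points $1/m,\dots,(m-1)/m$. It has total mass $\hat\mu$ and charges every rational in $(0,1)$. The masses of $(0,\rho)$ and $(0,\rho]$ are $\mu_-(\rho)$ and $\mu_+(\rho)$. Hence each $\mu\in(0,\hat\mu)$ determines a unique $\rho=\rho(\mu)\in(0,1)$ with
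\[
\mu_-(\rho)\le\mu\le\mu_+(\rho).
\]
The function $\rho(\cdot)$ is continuous and nondecreasing. It takes every rational value in $(0,1)$ on an interval of positive length, and these intervals have total length $\hat\mu$. This is the complete devil's staircase of \cite{BB,Aub}.

For integers $p\ge3$, define
\begin{equation}\label{kp}
\kappa_p=\max_{t=0,1,\dots}\ \sum_{\substack{j\ge0\\2t+3j<p-2}}(p-2-2t-3j)\min\{c_{p-1-t-j},\,2c_{p+j}\}.
\end{equation}
In particular, $\kappa_p\ge(p-2)\min\{c_{p-1},2c_p\}>0$. Let $\kappa_*$ be the continuous function on $(0,\hat\mu)$ that is symmetric about $\hat\mu/2$ and is
\begin{itemize}
\item equal to $\kappa_p$ on $[\mu_+(1/p),\mu_-(1/(p-1))]$, for $p\ge3$;
\item affine on $[\mu_-(1/p),\mu_+(1/p)]$, for $p\ge3$;
\item equal to $\kappa_3$ on $[\mu_-(1/2),\hat\mu/2]$.
\end{itemize}
This function is positive and depends only on the autocorrelations. Finally, let
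\[
s_n(\rho,\theta)=\lfloor(n+1)\rho+\theta\rfloor-\lfloor n\rho+\theta\rfloor\in\{0,1\},\qquad\theta\in\mathbf R .
\]
This sequence is periodic for rational $\rho$ and Sturmian for irrational $\rho$.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:convex} and condition \eqref{delay} hold. Suppose that $0<\mu<\hat\mu$ and $\kappa<\kappa_*(\mu)$, and let $\rho=\rho(\mu)$.
\begin{enumerate}
\item[(i)] For every $\theta$, the nonrandom strategy $u_n=u_-+\Delta s_n(\rho,\theta)$ is asymptotically optimal.
\item[(ii)] If strategies $u^N$ are asymptotically optimal, then, in probability,
\[
\frac1N\sum_nu_n^N\to u_-+\Delta\rho,
\]
and, for every fixed $M$,
\[
\frac1N\sum_{n=0}^{N-M}\min_\theta\max_{0\le j<M}\bigl|u^N_{n+j}-u_--\Delta s_j(\rho,\theta)\bigr|\to0 .
\]
\end{enumerate}
In particular, if $\rho$ is irrational, no fixed periodic sequence of fractions is asymptotically optimal.
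\end{theorem}

The theorem covers any given compact set of values of $\mu$ in $(0,\hat\mu)$ once $\alpha$ is close enough to one. Unlike the binary lattice gas, the portfolio problem does not follow the staircase all the way to its ends.

\begin{theorem}\label{th:ends}
Let Assumption \ref{as:convex} and condition \eqref{delay} hold, and let $D=[u_-,u_+]$.
\begin{enumerate}
\item[(i)] If $\mu\le-\kappa$, then $u_n\equiv u_-$ is asymptotically optimal. If $|\mu|<\kappa$, then strategies with values in $\{u_-,u_+\}$ are not asymptotically optimal, and all asymptotically optimal strategies satisfy
\[
\frac1N\sum_nu^N_n\to u_-+\gamma\Delta(\mu+\kappa)\quad\text{in probability}.
\]
Here $\gamma>0$ depends only on $\alpha$ and $(r_k)$. The same statements hold for the reflected strategies $u_-+u_+-u_n$, with $\hat\mu-\mu$ in place of $\mu$.
\item[(ii)] Suppose that $c_{m+1}\le\lambda c_m$ for some $\lambda<1$ and all $m\ge2$. For every $q>1$ there is $\alpha_0<1$ such that, for $\alpha>\alpha_0$, Theorem \ref{th:main} applies whenever $q\kappa\le\mu\le\hat\mu-q\kappa$.
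\end{enumerate}
\end{theorem}

By (i), statement (ii) is false for $q<1$. If $D=[0,u_+]$, the point $\mu=\kappa$ is exactly the drift at which Merton's fraction $a/((1-\alpha)b^2)$ reaches the cap $u_+$. For smaller positive drifts, the average exposure is proportional to the drift. In the setting of (ii), the staircase has taken over just above this point.

The proofs proceed as follows. We first extend the discrete It\^o expansion of \cite{ABR,RD} to dependent noise, with an exponential martingale replacing the factorization over periods. This reduces the problem to maximizing $G_N$. We then write the loss in $G_N$ as a sum of nonnegative terms attached to blocks of dates, minus a reward for intermediate positions. Finally, we show that blocks of two different lengths together outweigh this reward.

\appendix
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}
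\section*{Appendix: proofs}

Below, $N$ is large and $\hat u=\max\{|u_-|,|u_+|\}$. Constants $C,c>0$ do not depend on $N$, on $d$, or on the strategy.

\subsection{A discrete It\^o formula for correlated noise}

For $u\in\mathcal U(N,d)$, put
\[
z_n=hau_n+\sqrt h\,bu_n\xi_{n+1},\qquad
\eta_n=\sum_{j>d}\beta_j\varepsilon_{n+1-j},\qquad
v_i=\sum_{j=0}^d\beta_ju_{i-1+j},
\]
where $u_n=0$ outside $\{0,\dots,N-1\}$. Then
\begin{equation}\label{split}
\sum_nu_n\xi_{n+1}=\sum_iv_i\varepsilon_i+\sum_nu_n\eta_n .
\end{equation}
Because of the delay, $v_i$ is $\F_{i-1}$-measurable. By Young's inequality, $h\sum v_i^2\le TB^2\hat u^2$. For real $q$, the variable
\[
Z(q)=\exp\Bigl(q\sqrt h\sum_iv_i\varepsilon_i-\frac{q^2h}2\sum_iv_i^2\Bigr)
\]
has mean one. For finite $d$ this follows by successive conditioning, and for $d=\infty$ the exponent is Gaussian. Consequently,
\begin{equation}\label{subg}
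\E\exp\Bigl(q\sqrt h\sum_iv_i\varepsilon_i\Bigr)\le e^{Cq^2}.
\end{equation}
We write $Z_N=Z(\alpha b)$. By \eqref{subg}, $\E Z_N^2$ and $\E Z_N^{-1}$ are bounded.

\begin{lemma}\label{lem:mom}
Let $\Lambda=\sum_n(z_n+z_n^2/2)$ and $\Pi=b\Delta\delta_d\sqrt{TN/(2\pi)}$. Then $|x_N|\le x_0e^\Lambda$ and $\E e^{2\Lambda}\le Ce^{2\Pi}$.
\end{lemma}

\begin{proof}
The first claim follows from $(1+z)^2\le e^{2z+z^2}$. By \eqref{split},
\[
\Lambda\le C+b\sqrt h\sum_iv_i\varepsilon_i+F+Ch\sum_n\xi_{n+1}^2,\qquad
F:=b\sqrt h\sum_n\max\{u_-\eta_n,u_+\eta_n\}.
\]
We have $\E F=\Pi$. As in \cite{Dol}, we control the forecast term by Gaussian concentration. The covariance matrix of $(\eta_n)$ has norm at most $B^2$. So $F$ has the law of a Lipschitz function of a standard normal vector, with constant $\ell=b\hat uB\sqrt T$. Such a function satisfies $\E e^{q(F-\E F)}\le e^{q^2\ell^2/2}$; see \cite[Theorem 5.5]{BLM}.

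Also, $\|\Gamma\|\le B^2$ and $\operatorname{tr}\Gamma=N$. Hence, for $q>0$ and $4qhB^2\le1$,
\[
\E\exp\Bigl(qh\sum_n\xi_{n+1}^2\Bigr)=\det(I-2qh\Gamma)^{-1/2}\le e^{2qT}.
\]
H\"older's inequality, these two bounds and \eqref{subg} give the second claim.
\end{proof}

\begin{lemma}\label{lem:ito}
Under \eqref{delay}, for any $u^N\in\mathcal U(N,d_N)$,
\[
\E U(x_N)=x_0^\alpha\,\E\bigl[Z_Ne^{\alpha TG_N(u^N)}\bigr]+o(1).
\]
\end{lemma}

\begin{proof}
Write $u=u^N$ and $d=d_N$, and let $o_P(1)$ denote terms tending to zero in probability. Since $\E\sum|z_n|^3\le CN^{-1/2}$, we have $\max|z_n|\le1/2$ with probability tending to one. On this event $x_N>0$, and
\begin{equation}\label{logx}
\log\frac{x_N}{x_0}=ha\sum_nu_n+b\sqrt h\sum_nu_n\xi_{n+1}-\frac{hb^2}2\sum_nu_n^2\xi_{n+1}^2+o_P(1).
\end{equation}
We make three replacements in this formula.

First, $\E|\sqrt h\sum u_n\eta_n|\le\hat u\sqrt{TN}\,\delta_d\to0$. So the last term of \eqref{split} may be dropped.

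Second, let $k=\min\{d,\lfloor\sqrt N\rfloor\}$, so that $\delta_k\to0$. Put
\[
\xi'_{n+1}=\sum_{j\le k}\beta_j\varepsilon_{n+1-j},\qquad
Y_n=u_n^2\bigl((\xi'_{n+1})^2-1+\delta_k^2\bigr).
\]
The variable $Y_n$ is $\F_{n+1}$-measurable, and $\E[Y_n|\F_{n-k}]=0$. Thus $Y_n$ and $Y_m$ are orthogonal for $|n-m|>k$, and $\E(h\sum Y_n)^2\le C(k+1)/N\to0$. Since $\E|\xi_{n+1}^2-(\xi'_{n+1})^2|\le2\delta_k$, we obtain
\[
h\sum_nu_n^2\xi_{n+1}^2=h\sum_nu_n^2+o_P(1).
\]

Third, the sequence $\tilde v_i=\sum_{j\ge0}\beta_ju_{i-1+j}$ satisfies $\sum\tilde v_i^2=u^\top\Gamma u$ and $\|v-\tilde v\|_2\le\hat u\sqrt N\sum_{j>d}|\beta_j|$. The last sum tends to zero, since it is at most $\sqrt M\delta_d+\sum_{j>M}|\beta_j|$ for every $M$. Hence $h\sum v_i^2=hu^\top\Gamma u+o(1)$.

Substitution in \eqref{logx} gives $\alpha\log(x_N/x_0)=\log Z_N+\alpha TG_N(u)+o_P(1)$. So $U(x_N)-x_0^\alpha Z_Ne^{\alpha TG_N(u)}\to0$ in probability. This difference is bounded in $L^2$, by Lemma \ref{lem:mom} and the bounds $|U(x)|\le C(1+|x|)$ and $|G_N|\le C$. It therefore tends to zero in $L^1$.
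\end{proof}

\subsection{The value of delayed observations}\label{sec:delay}

Let $\chi_M=M^{-1}\sum_k\min\{|k|,M\}|r_k|$. By dominated convergence, $\chi_M\to0$. Cut $\{0,\dots,N-1\}$ into blocks of length $M$ and a shorter remainder. Discarding the remainder and the correlations between blocks changes $G_N$ by at most $C(\chi_M+M/N)$. The blocks can then be optimized separately, so $|g_N-g_M|\le C(\chi_M+M/N)$. Hence $g_N$ converges.

Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:low}
Uniformly in $R\ge0$ and in $d$ with $\delta_d>0$,
\[
V(N,d)\ge x_0^\alpha\exp\Bigl\{\alpha\Bigl[Tg_N+b\Delta\delta_d\sqrt{TN}\,\Phi'(R)
-C\bigl(1-\Phi(R)+\delta_d^2+N^{-1/2}\bigr)\Bigr]\Bigr\}-o(1).
\]
\end{lemma}

\begin{proof}
Put $Y(u)=\sum_n(z_n-z_n^2/2-|z_n|^3)\le\Lambda$. If $\max|z_n|\le1/2$, then $x_N\ge x_0e^{Y(u)}$. The complementary event has probability at most $2Ne^{-cN}$, while $\E e^{2\Lambda}\le Ce^{C\sqrt N}$ by Lemma \ref{lem:mom}. By the Cauchy--Schwarz inequality, uniformly in $u$ and $d$,
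\begin{equation}\label{lowY}
\E U(x_N)\ge x_0^\alpha\,\E e^{\alpha Y(u)}-o(1).
\end{equation}

Let $u^0\in D^N$ maximize $G_N$, and define a probability measure $\mathbf Q$ by
\[
\frac{d\mathbf Q}{d\Prob}=Z^0:=\exp\Bigl(\alpha b\sqrt h\sum_nu_n^0\xi_{n+1}-\frac{\alpha^2b^2h}2(u^0)^\top\Gamma u^0\Bigr).
\]
Under $\mathbf Q$, the $\varepsilon_i$ are independent and normal, with unit variances and means bounded by $C\sqrt h$. Jensen's inequality gives
\begin{equation}\label{jensen}
\E e^{\alpha Y(u)}\ge\exp\E_{\mathbf Q}\bigl[\alpha Y(u)-\log Z^0\bigr].
\end{equation}
For $u=u^0$ the terms $\alpha b\sqrt h\sum u^0_n\xi_{n+1}$ cancel, and the expectation on the right is $\alpha Tg_N+O(N^{-1/2})$.

We now improve $u^0$. Under $\mathbf Q$, the $\F_{n-d}$-measurable variable $\zeta_n=(\eta_n-\E_{\mathbf Q}\eta_n)/\delta_d$ is standard normal. The difference $\xi_{n+1}-\delta_d\zeta_n$ is independent of $\zeta_n$, with mean $O(\sqrt h)$ and variance at most one. Take $u_n=u_+$ if $\zeta_n>R$, take $u_n=u_-$ if $\zeta_n<-R$, and take $u_n=u_n^0$ otherwise. Then
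\[
\E_{\mathbf Q}[(u_n-u_n^0)\zeta_n]=\Delta\Phi'(R),\qquad
\mathbf Q(u_n\ne u_n^0)\le2(1-\Phi(R)).
\]
Writing $z_n^0$ for the returns of $u^0$, we obtain
\begin{align*}
\E_{\mathbf Q}(z_n-z_n^0)&\ge b\sqrt h\,\delta_d\Delta\Phi'(R)-Ch(1-\Phi(R)),\\
\E_{\mathbf Q}\bigl(z_n^2-(z_n^0)^2\bigr)&\le Ch\,\E_{\mathbf Q}\bigl[1_{\{|\zeta_n|>R\}}(1+\delta_d^2\zeta_n^2)\bigr]\le Ch(1-\Phi(R)+\delta_d^2).
\end{align*}
Also, $\E_{\mathbf Q}|z_n|^3\le Ch^{3/2}$. Sum these estimates over $n$, and apply \eqref{lowY} and \eqref{jensen}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:delay}]
Assume \eqref{delay}. Since $G_N\le g_N$ and $\E Z_N=1$, Lemma \ref{lem:ito} gives $\limsup V(N,d_N)\le x_0^\alpha e^{\alpha Tg}$. Nonrandom maximizers of $G_N$ attain this limit.

It follows that $u^N$ is asymptotically optimal if and only if $\E Z_NX_N\to0$, where $X_N=e^{\alpha Tg_N}-e^{\alpha TG_N(u^N)}$ is nonnegative and bounded. We have
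\[
(\E Z_NX_N)^2\le\E Z_N^2\,\E X_N^2,\qquad
\bigl(\E\sqrt{X_N}\bigr)^2\le\E Z_N^{-1}\,\E Z_NX_N .
\]
So the condition is equivalent to $X_N\to0$ in probability. This proves (ii) and the sufficiency in (i).

Suppose now that $\sqrt N\delta_{d_N}\ge s>0$ along a subsequence. Since $\Phi'(R)\ge R(1-\Phi(R))$, we can fix $R$ with $C(1-\Phi(R))\le\frac14b\Delta s\sqrt T\,\Phi'(R)$, where $C$ is from Lemma \ref{lem:low}. Since $\delta_d\le1$, we also have $C\delta_d^2\le\frac14b\Delta\delta_d\sqrt{TN}\,\Phi'(R)$ for large $N$. Along the subsequence, the square bracket in Lemma \ref{lem:low} is then at least $Tg+\frac12b\Delta s\sqrt T\,\Phi'(R)-o(1)$. This proves the necessity in (i).

For (iii), the inequality $U(x)\le|x|^\alpha$ and Lemma \ref{lem:mom} give $V(N,d)\le Ce^{\alpha\Pi}$. If $\delta_d>0$, Lemma \ref{lem:low} with $R=0$ gives $V(N,d)\ge ce^{\alpha\Pi}$. If $\delta_d=0$, use $V(N,d)\ge V(N,\infty)\ge c$.
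\end{proof}

\subsection{Constant strategies}

\begin{proof}[Proof of Theorem \ref{th:merton}]
Write $u_n=\bar u+w_n$. Uniformly on $D^N$,
\[
G_N(u)-G_N(\bar u)=\bigl[a-b^2(1-\alpha f(0))\bar u\bigr]\frac1N\sum_nw_n-\frac{b^2}{2N}w^\top(I-\alpha\Gamma)w+O(\chi_N).
\]
Since $\|\Gamma\|\le\max f$, the two conditions imply $g_N\le G_N(\bar u)+o(1)$, and Theorem \ref{th:delay}(ii) applies.

If the first condition fails, a small constant $w$ of the appropriate sign gives the right side a positive limit. If the second fails, choose $\omega\in(0,\pi)$ with $\alpha f(\omega)>1$, and take $w_n=t\cos n\omega$ with small $t>0$. The right side then tends to $b^2t^2(\alpha f(\omega)-1)/4>0$. Both perturbations are admissible, because $\bar u$ is an interior point.
\end{proof}

\subsection{Estimation of the reward for intermediate positions}

From now on, Assumption \ref{as:convex} holds. Put $\sigma_n=(u_n-u_-)/\Delta\in[0,1]$, and extend $\sigma$ to $\mathbf Z$ with period $N$. Let $\av{\cdot}$ denote the average over $n$ in one period, and define
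\[
Q(\sigma)=\kappa\av{\sigma_n^2}+2\sum_{k\ge1}J_k\av{\sigma_n\sigma_{n+k}},\qquad
H(\sigma)=Q(\sigma)-(\mu+\kappa)\av{\sigma_n}.
\]
The periodic extension changes $G_N$ by $O(\chi_N)$. Since $\alpha(\kappa+2\sum J_k)=1-\alpha f(0)$, expansion gives
\begin{equation}\label{GH}
G_N(u)=au_--\frac{b^2}2(1-\alpha f(0))u_-^2-\frac{\alpha b^2\Delta^2}2H(\sigma)+O(\chi_N).
\end{equation}
By Theorem \ref{th:delay}(ii), our task is to minimize $H$ up to $o(1)$. Put
\[
\Psi=\av{\sigma_n(1-\sigma_n)},\qquad P_m=2\sum_{k=1}^{m-1}(m-k)\av{\sigma_n\sigma_{n+k}} .
\]
By \eqref{polya},
\begin{equation}\label{HP}
H=\sum_{m\ge2}c_mP_m-\mu\av{\sigma_n}-\kappa\Psi .
\end{equation}
The term $\kappa\Psi$ is the reward for intermediate positions.

On an auxiliary probability space, let $S_{n,m}$ be a sum of $m$ independent Bernoulli variables with means $\sigma_n,\dots,\sigma_{n+m-1}$. For integers $0\le k<m$, put
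\begin{equation}\label{emk}
e_{m,k}(\sigma)=\av{\E(S_{n,m}-k)(S_{n,m}-k-1)}=P_m-2km\av{\sigma_n}+k(k+1).
\end{equation}
Since $S_{n,m}$ is an integer in $[0,m]$, we have $0\le e_{m,k}\le m^2$. Exchanging zeros and ones gives
\begin{equation}\label{sym}
e_{m,k}(\sigma)=e_{m,m-1-k}(1-\sigma).
\end{equation}

The next lemma rests on a simple alternative. Near an intermediate position, either there is further investment, which a short block penalizes, or a longer block contains too little.

\begin{lemma}\label{lem:key}
If $2\le\ell<m<2\ell$, then, for every $\sigma\in[0,1]^N$,
\[
(2\ell-m)\Psi\le e_{\ell,0}+\tfrac12e_{m,1}.
\]
\end{lemma}

\begin{proof}
Let $W_n=\sigma_n+\dots+\sigma_{n+m-1}$ and $\mathcal I=\{m-\ell,\dots,\ell-1\}$. Then
\begin{equation}\label{id}
\sum_{i\in\mathcal I}\sigma_{n+i}(1-\sigma_{n+i})
=(1-W_n)\sum_{i\in\mathcal I}\sigma_{n+i}
+\sum_{i\in\mathcal I}\ \sum_{\substack{0\le j<m\\ j\ne i}}\sigma_{n+i}\sigma_{n+j}.
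\end{equation}
The average of the left side is $(2\ell-m)\Psi$.

Since $0\le\sum_{i\in\mathcal I}\sigma_{n+i}\le W_n$, the first term on the right is at most
\[
(1-W_n)_+\le\Prob(S_{n,m}=0)\le\tfrac12\E(S_{n,m}-1)(S_{n,m}-2).
\]
Its average is therefore at most $e_{m,1}/2$.

In the second term, fix $k\ge1$. A pair with $j=i+k$ requires $m-\ell\le i\le m-1-k$. A pair with $j=i-k$ requires $k\le i\le\ell-1$. Each range contains $(\ell-k)_+$ integers. So the average of the second term is at most $P_\ell=e_{\ell,0}$.
\end{proof}

Let $0<\mu<\hat\mu$ and $\rho=\rho(\mu)$. Choose $\tau\in[0,1]$ with $\mu=\tau\mu_+(\rho)+(1-\tau)\mu_-(\rho)$. Write $k_m^\pm=k_m^\pm(\rho)$, and put
\[
\mathcal E^\pm=\sum_{m\ge2}c_me_{m,k^\pm_m},\qquad
\mathcal E=\tau\mathcal E^++(1-\tau)\mathcal E^- .
\]
These series converge, because $\sum m^2c_m<\infty$. By \eqref{HP} and \eqref{emk},
\begin{equation}\label{HE}
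H=\mathcal E-\kappa\Psi-A,\qquad
A:=\sum_{m\ge2}c_m\bigl[\tau k_m^+(k_m^++1)+(1-\tau)k_m^-(k_m^-+1)\bigr].
\end{equation}
The constant $A$ depends on neither $\sigma$ nor $N$.

\begin{lemma}\label{lem:coer}
For every $\sigma\in[0,1]^N$, we have $\mathcal E\ge\kappa_*(\mu)\Psi$.
\end{lemma}

\begin{proof}
Say that $(k_m)$ has type $p\ge3$ if $k_m=0$ for $2\le m<p$ and $k_m=1$ for $p\le m\le2p-3$. We claim that then
\[
\sum_mc_me_{m,k_m}\ge\kappa_p\Psi .
\]
Fix a maximizing $t$ in \eqref{kp}. For each $j$ in that sum, take $\ell=p-1-t-j$ and $m=p+j$. Then $2\ell-m=p-2-2t-3j>0$, and so $2\le\ell<p\le m\le2p-3$. By Lemma \ref{lem:key},
\[
c_\ell e_{\ell,0}+c_me_{m,1}\ge(2\ell-m)\min\{c_\ell,2c_m\}\Psi .
\]
Different values of $j$ use different block lengths, and the unused terms are nonnegative. Summing over $j$ proves the claim.

The sequence $k^+$ has type $p$ if $1/p\le\rho<1/(p-1)$. The sequence $k^-$ has type $p$ if $1/p<\rho\le1/(p-1)$. Thus $\mathcal E\ge\kappa_p\Psi$ if $1/p<\rho<1/(p-1)$, and $\mathcal E\ge(\tau\kappa_p+(1-\tau)\kappa_{p+1})\Psi$ if $\rho=1/p$ with $p\ge3$. This proves the lemma for $\rho<1/2$.

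Next, $k_m^\pm(1-\rho)=m-1-k_m^\mp(\rho)$, and hence $\mu_\pm(1-\rho)=\hat\mu-\mu_\mp(\rho)$. So \eqref{sym} gives the case $\rho>1/2$. If $\rho=1/2$, then $k^-$ has type $3$ and $\mathcal E^+(\sigma)=\mathcal E^-(1-\sigma)$. Both $\mathcal E^\pm$ are then at least $\kappa_3\Psi$.
\end{proof}

\subsection{Identification of the optimal strategies}

\begin{proof}[Proof of Theorem \ref{th:main}]
By \eqref{HE} and Lemma \ref{lem:coer},
\begin{equation}\label{gap}
H+A\ge\Bigl(1-\frac{\kappa}{\kappa_*(\mu)}\Bigr)\mathcal E\ge0\qquad\text{on }[0,1]^N .
\end{equation}
Take $\sigma_n=s_n(\rho,\theta)$ for $0\le n<N$. This strategy is admissible, since $u_\pm\in D$, and it has $\Psi=0$. A sum of $m$ consecutive terms of $s(\rho,\theta)$ equals $\lfloor m\rho\rfloor$ or $\lceil m\rho\rceil$. It therefore lies in $\{k^\pm_m,k_m^\pm+1\}$ for both signs. Only blocks that cross the end of the period contribute to $\mathcal E$, so
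\[
H+A=\mathcal E\le\sum_mc_mm^2\min\{1,m/N\}\to0 .
\]
Together with \eqref{GH} and \eqref{gap}, this proves (i).

For asymptotically optimal strategies, \eqref{gap} now gives $\mathcal E\to0$ in probability. By passing to almost surely convergent subsequences, it suffices to prove (ii) for nonrandom $\sigma=\sigma^N$ with $\mathcal E\to0$.

Lemma \ref{lem:coer} gives $\Psi\to0$. Let $\tilde\sigma_n$ be a point of $\{0,1\}$ nearest to $\sigma_n$. Then $\av{|\sigma_n-\tilde\sigma_n|}\le2\Psi\to0$. Put $k=k^+$ if $\tau>0$, and $k=k^-$ otherwise. For each fixed $m\ge2$, we have $e_{m,k_m}(\sigma)\to0$, because $c_m>0$. By \eqref{emk}, also $e_{m,k_m}(\tilde\sigma)\to0$. Hence
\[
\tilde W_{n,m}:=\tilde\sigma_n+\dots+\tilde\sigma_{n+m-1}\in\{k_m,k_m+1\}
\]
for all but $o(N)$ values of $n$ in a period. Since $k_m\le m\rho\le k_m+1$, it follows that $\limsup|\av{\sigma_n}-\rho|\le1/m$. As $m$ is arbitrary, $\av{\sigma_n}\to\rho$.

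If $m\rho$ is an integer, it is one of the two values $k_m$, $k_m+1$. The other value is then taken only $o(N)$ times, because $\av{\tilde W_{n,m}}\to m\rho$. So in every case $|\tilde W_{n,m}-m\rho|<1$ for all but $o(N)$ values of $n$. For $m=1$ this inequality is automatic.

We finish with the classical description of balanced words \cite{MH}. Fix $M$. For all but $o(N)$ values of $n$, the numbers $\tilde W_{n,j}-j\rho$, $0\le j\le M$, differ pairwise by less than one; here $\tilde W_{n,0}=0$. If $\theta$ is the largest of them, then $\tilde W_{n,j}=\lfloor j\rho+\theta\rfloor$. Therefore $\tilde\sigma_{n+j}=s_j(\rho,\theta)$ for $0\le j<M$, which proves (ii).

By (ii), a fixed periodic sequence that is asymptotically optimal takes only the values $u_\pm$, and takes $u_+$ with frequency $\rho$. So $\rho$ is rational.
\end{proof}

\subsection{The ends of the staircase}

\begin{proof}[Proof of Theorem \ref{th:ends}]
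(i) Put $y=\mu+\kappa$. If $y\le0$, then $H(\sigma)\ge0=H(0)$.

Let $0<y<2\kappa$. We have $Q(\sigma)=N^{-1}\sigma^\top K\sigma$, where the symmetric matrix $K$ has nonnegative entries, and its diagonal entries are at least $\kappa$. So $H$ attains its minimum on $[0,\infty)^N$. At a minimizer, $2(K\sigma)_n=y$ whenever $\sigma_n>0$, and hence $\sigma_n\le y/(2\kappa)<1$. The upper constraint is thus inactive, and scaling gives
\[
\min_{[0,1]^N}H=-\tfrac12\gamma_Ny^2,\qquad0<y<2\kappa,
\]
where $\gamma_N$ depends only on $N$, $\alpha$ and $(r_k)$. By \eqref{GH} and the convergence of $g_N$, the limit $\gamma=\lim\gamma_N$ exists. Testing constant vectors gives $\gamma\ge1/(2\kappa+\hat\mu)>0$.

For asymptotically optimal strategies, $Q(\sigma)-y\av{\sigma_n}=-\gamma y^2/2+o_P(1)$. For any $y'\in(0,2\kappa)$, we also have $Q(\sigma)-y'\av{\sigma_n}\ge-\gamma_N(y')^2/2$. Hence
\[
(y'-y)\av{\sigma_n}\le\tfrac12\gamma\bigl((y')^2-y^2\bigr)+o_P(1).
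\]
Letting $y'$ approach $y$ from both sides, we obtain $\av{\sigma_n}\to\gamma y>0$ in probability.

If $\sigma\in\{0,1\}^N$, then $Q(\sigma)\ge\kappa\av{\sigma_n}$. With $t=y/(2\kappa)<1$, this gives
\[
H(\sigma)-H(t\sigma)=(1-t^2)Q(\sigma)-(1-t)y\av{\sigma_n}\ge\kappa(1-t)^2\av{\sigma_n}.
\]
If such strategies were asymptotically optimal, the right side would have a positive limit, which contradicts their optimality.

Finally, replacing $(\sigma,\mu)$ by $(1-\sigma,\hat\mu-\mu)$ changes $H$ only by a constant. This gives the reflected statements.

(ii) Fix an integer $t\ge0$ with $\lambda^{t+1}\le1/2$. For this $t$, every minimum in \eqref{kp} equals $2c_{p+j}$. Put $\Sigma_p=\sum_{m\ge p}c_m\ge c_p$. Since $c_{p+j}\le\lambda^jc_p$, we have
\begin{align*}
\kappa_p&\ge2\sum_{j\ge0}(p-2-2t-3j)c_{p+j}=2p\Sigma_p-O(c_p),\\
\mu_-\Bigl(\frac1{p-1}\Bigr)&\le2\sum_{m\ge p}c_m\frac{m(m-1)}{p-1}=2p\Sigma_p+O(c_p).
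\end{align*}
So $\kappa_*(\mu)/\mu\ge1-O(1/p)$ on $[\mu_+(1/p),\mu_-(1/(p-1))]$. On the intervening intervals $\kappa_*$ is affine, and this ratio is monotone. Therefore
\[
\liminf_{\mu\to0}\kappa_*(\mu)/\mu\ge1 .
\]
Choose $\mu_0\in(0,\hat\mu/2)$ such that $\kappa_*(\mu)>\mu/q$ for $\mu\le\mu_0$. Then choose $\alpha_0$ such that, for $\alpha>\alpha_0$, the number $\kappa$ is below the minimum of $\kappa_*$ on $[\mu_0,\hat\mu/2]$. We obtain $\kappa<\kappa_*(\mu)$ for $q\kappa\le\mu\le\hat\mu/2$. The symmetry of $\kappa_*$ completes the proof.
\end{proof}

\section*{Examples}

Consider first the ARMA(1,1) noise
\[
\xi_n=\lambda\xi_{n-1}+\beta_0(\varepsilon_n-\psi\varepsilon_{n-1}),\qquad0<\lambda<\psi\le1,
\]
where $\beta_0$ normalizes the variance. Here
\[
J_k=J_1\lambda^{k-1},\qquad
J_1=\frac{(\psi-\lambda)(1-\lambda\psi)}{1+\psi^2-2\lambda\psi},\qquad
c_m=J_1(1-\lambda)^2\lambda^{m-2}.
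\]
So Assumption \ref{as:convex} and the decay condition of Theorem \ref{th:ends}(ii) hold. Since $\delta_d$ is a positive multiple of $\lambda^d$, condition \eqref{delay} reads
\[
d_N-\frac{\log N}{2\log(1/\lambda)}\to+\infty .
\]
In calendar time, the critical delay is thus only of order $h\log(1/h)$.

For $\lambda=1/4$ and $\psi=3/4$, we have $J_1=13/38$ and $\kappa_3=117/1216$. If $\alpha\ge0.92$, then $\kappa<\kappa_3$, and Theorem \ref{th:main} covers every frequency $\rho\in(1/3,2/3)$. The table lists four steps of the staircase, with rounded endpoints. The symbol $1$ stands for $u_+$, and $0$ for $u_-$.

\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
$\rho$ & $\mu_-(\rho)$ & $\mu_+(\rho)$ & one period of the strategy\\\hline
$3/8$ & 0.4406 & 0.4414 & 00100101\\
$2/5$ & 0.4414 & 0.4715 & 00101\\
$3/7$ & 0.4715 & 0.4742 & 0010101\\
$1/2$ & 0.4744 & 1.3502 & 01\\\hline
\end{tabular}
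\end{center}

Between the first two steps lies a drift with $\rho=(3-\sqrt5)/2$. At that drift, it is asymptotically optimal to invest along the Fibonacci word.

Next, let the $\beta_j$ be proportional to the Taylor coefficients of $(1-z)^\nu$, with $0<\nu<1/2$. For this fractional noise, $r_k=\prod_{i=1}^k(i-1-\nu)/(i+\nu)$; see \cite{Hos}. Thus $J_k$ is a positive multiple of $\int_0^1t^{k-\nu-1}(1-t)^{2\nu}\,dt$, and Assumption \ref{as:convex} holds. Since $\delta_d^2$ is of order $d^{-1-2\nu}$, condition \eqref{delay} reads $d_N/N^{1/(1+2\nu)}\to\infty$. In both examples, any fixed positive delay in calendar time satisfies \eqref{delay}.

\section*{Conclusions}

With Gaussian moving average noise, bounded fractions and sufficiently delayed observations, the asymptotic optimality of an interior constant fraction depends on the whole spectral density. For convex mean reversion and low risk aversion, the optimal portfolio is a fixed schedule of extreme positions, and its average exposure is a singular function of the drift. We have not determined the optimal schedules for all parameters with $\alpha\max f>1$. In particular, in the linear regime of Theorem \ref{th:ends}(i) we identify neither the pattern nor the slope $\gamma$.

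\end{document}
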